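# Confusion Matrix Approximation Bounds for Decomposable Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator norm of the confusion matrix is a proposed objective for classification with $Q$ classes, yet standard algorithms minimize a sum of per-example losses. We determine how well such losses can approximate that objective, given unlimited data. The best worst-case factor, over all losses and all decoders, is $(Q/4)^{1/4}+O(1)$. The SVMs of Lee, Lin and Wahba and of Weston and Watkins lose $\Theta(\sqrt Q)$. We also give a formula for the best factor, up to absolute constants, under every monotone norm that treats the classes symmetrically, and show that Chow's rule always attains it. Finally, choosing among $K$ losses with full knowledge of the distribution improves the factor for the operator norm only to $\Theta((Q/\log K)^{1/4})$, for $4\le K\le 4^Q$.

## 1 Introduction

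A classifier with $Q$ classes can be wrong in $Q(Q-1)$ ways, and its confusion matrix records how often each occurs. Machart and Ralaivola [1] proposed to judge a classifier by the operator norm of this matrix, with the diagonal removed. They call two multiclass SVMs [2,3] *confusion-friendly*, because stability keeps their empirical confusion matrices close to the true ones.

This leaves open whether the true matrix is small. Both SVMs, like every algorithm covered by the regularization theorem of [1], minimize a *decomposable* loss, that is, a weighted sum over examples. How close can any such method come to the smallest possible confusion norm?

Later work has produced PAC-Bayesian bounds for this norm [4], online and boosting algorithms [5,6], and spectral regularizers [7,8]. For general functions of the confusion matrix, Narasimhan et al. [9,10] describe optimal classifiers through cost-sensitive rules whose costs depend on the distribution, and they give consistent algorithms that search for those costs. As far as we know, the loss from fixing the costs in advance has not been quantified. The only general guarantee we know is the factor $Q$ obtained by comparing the norm with the sum of the entries.

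We show that the answer is $(Q/4)^{1/4}$ up to an additive constant. We then solve the same problem, up to constant factors, for every symmetric monotone norm, and determine how much tuning can help. Our upper bounds build on Chow's rejection rule [11], for which convex surrogates are known [12], with rejection replaced by a random guess. Comparing a fixed local rule with the best solution of each instance is an idea borrowed from oblivious routing [13].

Section 2 formalizes the question. Section 3 states and proves the bounds. Section 4 applies them to the two SVMs and gives a convex loss with the optimal exponent. Section 5 lists what remains open.

## 2 Confusion Loss and Pointwise Rules

### 2.1 Notation

Throughout, $Q\ge3$. A *problem* consists of $Q$ class-conditional distributions, with densities $f=(f_1,\dots,f_Q)$ with respect to a common measure. We assume $f(x)\neq0$ everywhere and put $\bar f_j=\sum_{i\ne j}f_i$. A *classifier* $h$ maps each input to a probability vector over the labels. Its confusion matrix is that of [1] for the 0–1 loss:
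$$\mathcal C(h)_{ij}=\int f_ih_j\quad(i\ne j),\qquad \mathcal C(h)_{ii}=0 .$$

Inequalities between vectors or matrices are entrywise. The $\mathbf e_i$ are the basis vectors, $\mathbf 1$ is the all-ones vector, and $\asymp,\lesssim$ hide absolute constants. The operator norm $\|\cdot\|$ is monotone on nonnegative matrices. For $M\ge0$,
$$\|M\|\le\|M\mathbf 1\|_2\le\sqrt Q\,\|M\|,\qquad \|M\|\le\|M^\top\mathbf 1\|_2\le\sqrt Q\,\|M\|. \tag{1}$$

Let $\mathcal M$ be the set of nonnegative matrices with zero diagonal. A norm $N$ is *admissible* if it is monotone on $\mathcal M$ and invariant under relabeling the classes.

In lower bounds we specify a problem by a finite list of points, each with a vector of class masses. To obtain probability distributions, multiply all masses by a small constant and give the remaining mass of each class to a private point. Our competitors label private points correctly, and the constant cancels in every ratio, so we ignore both. Replacing each point by an interval makes the competitors deterministic.

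### 2.2 Decomposable Losses versus Confusion Norms

Fix a loss $\ell$, class weights $w_q$, and a possibly randomized decoder from scores to labels. Minimizing
$$\int\sum_qw_qf_q(x)\,\ell(g(x),q)$$
over all score functions $g$ is a separate problem at each $x$. Once a tie-breaking convention is fixed, the prediction at $x$ depends only on the direction of the vector $f(x)$.

**Definition 1.** A *pointwise rule* is a measurable map $\phi$ from $\mathbb R_+^Q\setminus\{0\}$ to probability vectors, with $\phi(tf)=\phi(f)$ for $t>0$. We write $\mathcal C(\phi)$ for the confusion matrix of $x\mapsto\phi(f(x))$. The *ratio* $\rho_N(\phi)$ is the least $\rho$ such that
$$N(\mathcal C(\phi))\le\rho\,N(\mathcal C(h))$$
for every problem and every classifier $h$. We put $\rho_N=\inf_\phi\rho_N(\phi)$, and write $\rho_{\rm op}$ when $N=\|\cdot\|$.

Conversely, every pointwise rule comes from a decomposable loss: the class-balanced logarithmic loss recovers $f/\sum_qf_q$, and $\phi$ serves as the decoder. So $\rho_N$ is exactly the best guarantee available to a decomposable method with unlimited data and unrestricted scores.

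## 3 Deriving Approximation Bounds on the Confusion Matrix

### 3.1 Guessing

For $\mathbf d\ge0$, let $U(\mathbf d)\in\mathcal M$ have off-diagonal entries $U(\mathbf d)_{ij}=d_i/Q$. This is the confusion caused by guessing uniformly on a set with class masses $\mathbf d$. For an admissible $N$, put
$$N_r(D)=N(U(D\mathbf 1)),\qquad N_c(D)=N(U(D^\top\mathbf 1)).$$
With suprema over nonzero $D\in\mathcal M$, define
$$\theta=\sup\frac{N(D^\top)}{N(D)},\qquad \beta=\sup\frac{N_c(D)}{N(D)},\qquad \kappa=\sup\min\left\{\sqrt{\frac{\beta N(D)}{N_c(D)}},\ \frac{N(D)}{N_r(D)}\right\},$$
$$\Gamma_N=\max\{\sqrt{\beta\theta},\ \kappa\}.$$

For $0<\tau<1$, *Chow's rule* $\chi_\tau$ predicts $j$ if $\bar f_j\le\tau f_j$, and guesses uniformly if no class qualifies. At most one class can qualify.

### 3.2 Approximation Bounds

Our main result settles the case of the operator norm.

**Theorem 1 (Operator norm).**
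$$(Q/4)^{1/4}-1\ \le\ \rho_{\rm op}\ \le\ (Q/4)^{1/4}+5 .$$
*The upper bound holds for the rule $\phi^*$ that picks a class $t$ maximizing $f_t$, predicts it with probability*
$$\frac1{1+\sqrt Q\,(\bar f_t/f_t)^2},$$
*and otherwise guesses uniformly.*

*Proof (Sketch).* Section 3.4 gives the complete proof. The exponent comes from a point shared by two classes with masses in proportion $1:\eta$.

1. **Isolated overlap.** If no other classes overlap, predicting the heavier class costs $\eta$, while guessing costs about $Q^{-1/2}$.
2. **Widespread overlap.** If all classes overlap in such pairs, predicting the heavier class still costs $\eta$, while guessing costs about $1$.
3. **Balance.** A pointwise rule cannot distinguish these cases. It loses $\eta\sqrt Q$ in one or $1/\eta$ in the other, and these agree at $\eta=Q^{-1/4}$.

The next result covers all admissible norms.

**Theorem 2 (All norms).** *For every admissible $N$, with $\tau=\beta/(3\Gamma_N)$,*
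$$\Gamma_N/8\ \le\ \rho_N\ \le\ \rho_N(\chi_\tau)\ \le\ 25\,\Gamma_N .$$

**Corollary 1.** *The optimal ratios have the following orders.*

| Norm | Order of $\rho_N$ |
|---|---|
| $\ell_p\to\ell_p$ operator norm, $1\le p\le2$ | $Q^{1/(2p)}$ |
| $\ell_p\to\ell_p$ operator norm, $2\le p\le3$ | $Q^{(2p-3)/p^2}$ |
| $\ell_p\to\ell_p$ operator norm, $3\le p\le\infty$ | $Q^{1-2/p}$ |
| entrywise $\ell_p$ norm, $1\le p\le\infty$ | $Q^{(1-1/p)/2}$ |
| operator norm plus largest row sum | $Q^{1/2}$ |

**Corollary 2.** *Along a sequence of admissible norms, $\rho_N$ stays bounded if and only if $N$ stays within bounded factors of $N_r+N_c$ on $\mathcal M$.*

In practice one tries several losses and keeps the best. The *ratio of a finite family* of rules is the least $\rho$ such that, on every problem, some member satisfies $\|\mathcal C(\phi)\|\le\rho\inf_h\|\mathcal C(h)\|$. Call a rule *monotone* if $\phi_i(t\mathbf e_i+\mathbf e_j)$ is nondecreasing in $t>0$ for all $i\ne j$.

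**Theorem 3 (Tuning).** *Let $1\le s\le Q$ be an integer.*

1. *Some family of at most $4^s$ rules has ratio at most $8(Q/s)^{1/4}$.*
2. *Every family of at most $4^s$ rules has ratio at least $\frac1{72}(Q/s)^{1/4}$.*
3. *For monotone rules, this lower bound persists if $\phi(f)$ may be replaced by $\phi(w_1f_1,\dots,w_Qf_Q)$, with arbitrary positive weights chosen after seeing the problem.*

*Remark 1.* Among the $\ell_p$ operator norms, the one chosen in [1] has the smallest exponent. It does reward scattering errors over many labels. The last row of the table shows that also charging for the worst class error makes the obstruction larger.

*Remark 2.* Corollary 2 says that a bounded ratio is possible only for norms that are essentially symmetric functions of the per-class totals of false negatives plus false positives. Part 3 of Theorem 3 covers class reweighting, class resampling and logit adjustment [14].

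### 3.3 Three Lemmas

**Lemma 1 (Symmetrization).** *In computing $\rho_N$, one may restrict to rules that commute with relabeling the classes.*

*Proof.* For a permutation matrix $\pi$, the rule $\pi^{-1}\phi(\pi f)$ has the same ratio as $\phi$. Average these rules over $\pi$. The confusion matrix is linear in the rule, so the ratio does not increase. ∎

**Lemma 2 (Spreading).** *For admissible $N$ and $D\in\mathcal M$, $N_r(D)\le8N(D)$.*

*Proof.* Let $T$ be a uniformly random set of classes. Keep only the entries of $D$ with row outside $T$ and column in $T$, then average over all relabelings within $T$. Neither step increases $N$. For $i\notin T$ and $j\in T$, the resulting entry is $|T|^{-1}\sum_{k\in T}D_{ik}$.

For $j,k\ne i$, the event $\{i\notin T,\ j\in T,\ k\in T\}$ has probability at least $1/8$. Since $|T|\le Q$, the expected matrix dominates $U(D\mathbf 1)/8$. Convexity and monotonicity of $N$ finish the proof. ∎

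Lemma 2 gives $\beta\le8\theta$. Taking all off-diagonal entries of $D$ equal gives $\theta\ge1$ and $\beta\ge1/2$. Hence
$$\Gamma_N\ge1/\sqrt2,\qquad \beta\le\sqrt8\,\Gamma_N. \tag{2}$$
In particular, $\tau<1$ in Theorem 2.

Now consider a rule that *accepts* label $j$ with probability $a_j(x)$, and guesses uniformly with the remaining probability $a_0=1-\sum_{j\ge1}a_j$. Its confusion matrix is $G+U(\mathbf d)$, where $G\in\mathcal M$ and
$$G_{ij}=\int f_ia_j\quad(i\ne j),\qquad d_i=\int a_0f_i .$$

**Lemma 3 (Comparison).** *Suppose that $a_j\bar f_j\le Af_j$ and $a_0f_j\le B\bar f_j$ for all $j$. Let $h$ be any classifier, and put $C=\mathcal C(h)$, $\mathbf r=C\mathbf 1$, $\mathbf c=C^\top\mathbf 1$. Then there is $E\in\mathcal M$ with*
$$G\le C+AC^\top+E,\qquad E\mathbf 1\le\mathbf r,\qquad E^\top\mathbf 1\le A\mathbf r,\qquad \mathbf d\le\mathbf r+B\mathbf c .$$

*Proof.* Note that $r_i=\int f_i(1-h_i)$ and $c_i=\int\bar f_ih_i$. For $i\ne j$, write
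$$G_{ij}=\int f_ia_jh_j+\int f_ia_jh_i+\int f_ia_j(1-h_i-h_j).$$
The first term is at most $C_{ij}$. The second is at most $AC_{ji}$, because $f_ia_j\le\bar f_ja_j\le Af_j$. Call the third $E_{ij}$. Then
$$\sum_{j\ne i}E_{ij}\le\int f_i(1-h_i)=r_i,\qquad \sum_{i\ne j}E_{ij}\le\int\bar f_ja_j(1-h_j)\le Ar_j .$$
Finally, $d_i=\int a_0f_i(1-h_i)+\int a_0f_ih_i\le r_i+Bc_i$. ∎

### 3.4 Proof of Theorem 1

**Step 1: upper bound.** Put $b=Q^{1/4}/2$ and $\omega=\bar f_t/f_t$. Since $1+\sqrt Q\,\omega^2\ge2Q^{1/4}\omega$, the rule $\phi^*$ satisfies
$$a_t\bar f_t\le\frac b{\sqrt Q}f_t,\qquad a_0f_t\le b\bar f_t .$$
For $j\ne t$ we have $a_j=0$ and $f_j\le\bar f_j$. So Lemma 3 applies with $A=b/\sqrt Q\le1/2$ and $B=b+1$, and gives
$$\mathcal C(\phi^*)\le C+AC^\top+\frac{(\mathbf r+\mathbf c)\mathbf 1^\top}Q+M,\qquad M=E+\frac{b\,\mathbf c\mathbf 1^\top}Q .$$

Let $\sigma=\|C\|$. By (1), the first three terms have total norm at most $3.5\sigma$. Also by (1), $\|E\|\le A\|\mathbf r\|_2\le b\sigma$, while $\|E\mathbf 1\|_2$ and $\|\mathbf c\|_2$ are at most $\sqrt Q\sigma$. The identity
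$$MM^\top=EE^\top+\frac{b^2}Q\mathbf c\mathbf c^\top+\frac bQ\left((E\mathbf 1)\mathbf c^\top+\mathbf c(E\mathbf 1)^\top\right)$$
therefore yields
$$\|M\|^2\le(2b^2+2b)\sigma^2\le(\sqrt2\,b+1/\sqrt2)^2\sigma^2 .$$
Since $\sqrt2\,b=(Q/4)^{1/4}$, the upper bound follows.

**Step 2: lower bound.** Let $\phi$ commute with relabelings. Put $n=Q-2$ and $\eta=(Q-1)^{-1/4}$. Take one point with masses $\sqrt n(\mathbf e_2+\eta\mathbf e_1)$, and for each $i\ge3$ a point with masses $(\mathbf e_1/\eta+\mathbf e_i)/\sqrt n$.

The competitor guesses uniformly among the labels $3,\dots,Q$ at the first point, and predicts $1$ at the others. Its confusion matrix has two blocks with disjoint rows and columns, of norms $\sqrt{1+\eta^2}$ and $1$. Its norm is thus $\sqrt{1+\eta^2}$.

At every point, $\phi$ predicts the heavier class with the same probability $a$. The first point contributes $a\eta\sqrt n$ to entry $(1,2)$. The other points add to row $1$ a nonnegative vector with sum $(1-a)\sqrt n/\eta$, supported on $Q-1$ coordinates. By Cauchy–Schwarz, the squared Euclidean norm of row $1$ is at least
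$$a^2\eta^2n+\frac{(1-a)^2n}{(Q-1)\eta^2}=\big(a^2+(1-a)^2\big)\eta^2n\ge\frac{\eta^2n}2 .$$
Consequently,
$$\rho_{\rm op}(\phi)^2\ge\frac{\eta^2n}{2(1+\eta^2)}=\frac{\sqrt{Q-1}-1}2\ge\frac{\sqrt Q}2-1 .$$
This gives $\rho_{\rm op}(\phi)\ge(Q/4)^{1/4}-1$. Lemma 1 extends the bound to all rules. ∎

### 3.5 Proof of Theorem 2

Write $\Gamma=\Gamma_N$.

**Step 1: upper bound.** Apply Lemma 3 to $\chi_\tau$, with $A=\tau$ and $B=1/\tau$. By Lemma 2 and the definitions of $\theta$ and $\beta$,
$$N(\mathcal C(\chi_\tau))\le(1+\tau\theta+8+\beta/\tau)\,N(C)+N(E).$$
Here $\tau\theta\le\Gamma/3$ and $\beta/\tau=3\Gamma$.

The bounds on the row and column sums of $E$ give $N_r(E)\le8N(C)$ and $N_c(E)\le8\tau N(C)$. By the definition of $\kappa$,
$$N(E)\le\max\{\kappa N_r(E),\ \kappa^2N_c(E)/\beta\}\le8\Gamma N(C).$$
The ratio is thus at most $9+\frac{34}3\Gamma$, which is at most $25\Gamma$ by (2).

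**Step 2: lower bound.** Let $\phi$ commute with relabelings and have finite ratio $\rho$. Put $\eta=\beta/(16\rho)$. Given a nonzero $D\in\mathcal M$, create a point with masses $D_{ij}(\mathbf e_i+\mathbf e_j/\eta)$ for each positive entry. Three competitors are available:

- predicting $j$ at each point gives confusion matrix $D$;
- predicting $i$ gives $D^\top/\eta$;
- guessing uniformly gives $U(D\mathbf 1+D^\top\mathbf 1/\eta)$.

The rule predicts $j$ with a probability $a$ that does not depend on $i$, $j$ or $D$. Hence
$$\mathcal C(\phi)\ge aD,\qquad \mathcal C(\phi)\mathbf 1\ge(1-a)D^\top\mathbf 1/\eta .$$
The second inequality, Lemma 2 and the first competitor give
$$(1-a)N_c(D)/\eta\le8N(\mathcal C(\phi))\le8\rho N(D).$$
Taking the supremum over $D$ yields $(1-a)\beta\le8\rho\eta=\beta/2$. So $a\ge1/2$, and $N(\mathcal C(\phi))\ge N(D)/2$ for every $D$.

The second competitor now gives $N(D)\le2\rho N(D^\top)/\eta$, whence $\beta\theta\le32\rho^2$. The third gives $N(D)\le2\rho\,(N_r(D)+N_c(D)/\eta)$. Thus every $D$ satisfies
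$$N(D)\le4\rho N_r(D)\qquad\text{or}\qquad\beta N(D)\le64\rho^2N_c(D),$$
and so $\kappa\le8\rho$. Therefore $\Gamma\le8\rho$, and Lemma 1 concludes. ∎

### 3.6 Proof of the Corollaries

*Proof of Corollary 1.* Put $x=1/p$ and let $p'$ be the conjugate exponent. In this proof, $\mathbf r=D\mathbf 1$ and $\mathbf c=D^\top\mathbf 1$.

First let $N$ be the $\ell_p\to\ell_p$ norm. Bounding $U(\mathbf d)$ by $\mathbf d\mathbf 1^\top/Q$, and testing it on $\mathbf 1$, shows that
$$N_r(D)\asymp Q^{-x}\|\mathbf r\|_p,\qquad N_c(D)\asymp Q^{-x}\|\mathbf c\|_p .$$
Duality and the standard comparisons between vector norms give
$$N(D)\le\min\{\|\mathbf r\|_p,\|\mathbf c\|_{p'}\},\qquad \|\mathbf c\|_{p'}\le Q^{1-x}N(D),\qquad \theta\le Q^{|1-2x|}. \tag{3}$$

*Case $p\le2$.* Here $N(D)\le\|\mathbf c\|_p\le Q^{2x-1}\|\mathbf c\|_{p'}\le Q^xN(D)$. Thus $\beta\asymp1$ and $\kappa\lesssim Q^{x/2}$, and a matrix with one nonzero entry attains this order. Also $\sqrt{\beta\theta}\lesssim Q^{x-1/2}\le Q^{x/2}$.

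*Case $p\ge2$.* A single column of ones, off the diagonal, shows that $\beta\gtrsim Q^{1-2x}$. Together with $\beta\le8\theta$ and (3), this gives $\beta\asymp\theta\asymp Q^{1-2x}$. Moreover $\kappa\le\sup N/N_r\lesssim Q^x$, which settles $p\ge3$.

For $2\le p\le3$ we need the inequality
$$N(D)\le2\,\|\mathbf c\|_p^{1/(p-1)}\,\|\mathbf r\|_p^{(p-2)/(p-1)}. \tag{4}$$
To prove it, split the columns at a level $t$. By Riesz–Thorin interpolation between $\ell_1$ and $\ell_\infty$, the columns with $c_j\le t$ form a matrix of norm at most $t^{1/p}\|\mathbf r\|_p^{1/p'}$. By (3), the other columns form a matrix of norm at most
$$\Big(\sum_{c_j>t}c_j^{p'}\Big)^{1/p'}\le t^{2-p}\|\mathbf c\|_p^{p-1}.$$
Choosing $t=(\|\mathbf c\|_p^p/\|\mathbf r\|_p)^{1/(p-1)}$ proves (4).

The two terms in the definition of $\kappa$ satisfy
$$T_1^2\asymp Q^{1-x}N(D)/\|\mathbf c\|_p,\qquad T_2\asymp Q^xN(D)/\|\mathbf r\|_p .$$
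By (4), $\min\{T_1,T_2\}^p\le T_1^2T_2^{p-2}\lesssim Q^{2-3x}$.

Conversely, let $D$ have $k=\lfloor Q^{3x-1}\rfloor$ ones in a single row. Then $N(D)=k^{1-x}$, $\|\mathbf r\|_p=k$ and $\|\mathbf c\|_p=k^x$, so $T_1\asymp T_2\asymp Q^{x(2-3x)}$. Since $x(2-3x)\ge1-2x$ on $[1/3,1/2]$, this is the order of $\Gamma_N$.

*Entrywise norms.* Here $\theta=1$, so $\beta\asymp1$. Also $N(U(\mathbf d))\asymp Q^{x-1}\|\mathbf d\|_p$ and $N(D)\le\|\mathbf c\|_p$. Hence $\kappa\lesssim Q^{(1-x)/2}$, and a single nonzero entry attains this order.

*Operator norm plus largest row sum.* By (1), $\theta\lesssim\sqrt Q$ and $N(D)\le(1+\sqrt Q)\|\mathbf r\|_\infty\lesssim\sqrt Q\,N_r(D)$. A single column of ones gives $\beta\gtrsim\sqrt Q$. With $\beta\le8\theta$, this yields $\Gamma_N\asymp\sqrt Q$. ∎

*Proof of Corollary 2.* By Lemma 2, (2) and the definition of $\kappa$,
$$N_r+N_c\le(8+\sqrt8\,\Gamma_N)N,\qquad N\le\max\{\Gamma_NN_r,\ 2\Gamma_N^2N_c\}.$$
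So a bounded ratio implies the equivalence.

Conversely, assume the equivalence. Since $N_r+N_c$ is invariant under transposition, $\theta$ is bounded, and hence so is $\beta$. For every $D$, one of $N/N_r$ and $N/N_c$ is bounded, so $\kappa$ is bounded too. ∎

### 3.7 Proof of Theorem 3

**Step 1: the family.** For $z\in[1,\infty)^Q$, put
$$\bar f^{\,z}_j=\sum_{i\ne j}z_if_i,\qquad a_j=\frac{f_j}{f_j+\bar f^{\,z}_j}. \tag{5}$$
These probabilities sum to at most $1$. Let $\phi^z$ accept $j$ with probability $a_j$ and otherwise guess uniformly. Since $a_0\le1-a_i$ for every $i$,
$$\mathcal C(\phi^z)\le M(z):=G+\mathbf d'\mathbf 1^\top/Q,\qquad d'_i=\int f_i(1-a_i).$$
The matrix $M(z)$ is continuous in $z$. If $z'\le z\le\sqrt2\,z'$, then $M(z')\le\sqrt2\,M(z)$.

Put $\lambda=(Q/s)^{1/4}$. Divide the classes into $s$ groups of size at most $2Q/s$. For $y\in\mathbb R_+^s$, let $z(y)_i=\lambda\sqrt{1+sy_k}$ when class $i$ is in group $k$. The family consists of the rules $\phi^{z(y)}$ for which every $sy_k$ is an integer and $\sum_ky_k\le1$. It has at most $\binom{2s}s\le4^s$ members.

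**Step 2: a fixed point.** Fix a problem and $\varepsilon>0$. For $y$ in the probability simplex of $\mathbb R^s$, the matrix $M(z(y))+\varepsilon\mathbf 1\mathbf 1^\top$ is positive. By Perron–Frobenius, it has unique positive unit left and right top singular vectors $u,v$, which depend continuously on $y$.

Map $y$ to the vector of group sums of $u_i^2$. By Brouwer's theorem, this map has a fixed point $y$. There, with $z=z(y)$,
$$u\le\frac z{\lambda\sqrt s},\qquad \|z\|_2\le2\lambda\sqrt Q .$$

Take any classifier $h$, with $C,\mathbf r,\sigma$ as in Section 3.4. By (5), $a_j\bar f_j^{\,z}\le f_j$. Splitting $1=h_j+(1-h_j)$ gives
$$u^\top Gv\le u^\top Cv+\frac1{\lambda\sqrt s}\sum_jv_j\int a_j\bar f_j^{\,z}(1-h_j)\le\sigma+\frac{\|\mathbf r\|_2}{\lambda\sqrt s}\le(1+\lambda)\sigma .$$
Similarly, $(1-a_i)f_i\le\bar f_i^{\,z}$ gives $\mathbf d'\le\mathbf r+C^\top z$, so
$$\|\mathbf d'\mathbf 1^\top/Q\|\le(1+2\lambda)\sigma .$$
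Therefore
$$\|M(z)\|\le u^\top M(z)v+\varepsilon Q\le(2+3\lambda)\sigma+\varepsilon Q .$$

Round each $sy_k$ down to an integer. This produces a member $\phi^{z'}$ of the family with $z'\le z\le\sqrt2\,z'$. The family is finite, so we may let $\varepsilon\to0$ and take the infimum over $h$. The ratio is at most $\sqrt2(2+3\lambda)\le8\lambda$, which proves part 1.

**Step 3: the lower bounds.** Put $\eta=(s/Q)^{1/4}$ and form $n=\lfloor Q/2\rfloor$ disjoint pairs of classes. Give each pair $\{i,j\}$ two points, with masses $\mu(\mathbf e_i+\eta\mathbf e_j)$ and $\mu(\eta\mathbf e_i+\mathbf e_j)$. Set $\mu=1$ for at most $2s+1$ *special* pairs, chosen below, and $\mu=\eta$ for the rest.

The competitor guesses uniformly on special pairs. Elsewhere it predicts $i$ at the first point and $j$ at the second. Its confusion norm is at most
$$2\sqrt{2(2s+1)/Q}+\eta^2\le6\eta^2 .$$

For part 2, call a pair *decisive* for a rule if the rule predicts $i$ at the first point and $j$ at the second, each with probability at least $1/2$. For part 3, call it decisive if this happens for some class weights. Neither notion depends on $\mu$. In both cases, whatever permitted weights are actually used:

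- an indecisive pair contributes total error mass at least $\mu/2$;
- a decisive pair contributes an entry of at least $\mu\eta/2$.

The second claim uses monotonicity in part 3. Raising $w_i/w_j$ preserves the condition at the first point, and lowering it preserves the condition at the second.

Draw $2s+1$ pairs independently and uniformly. If a rule has at least $n/2$ decisive pairs, the draw misses all of them with probability at most $2^{-2s-1}$. By a union bound, some draw contains a decisive pair of every such rule. Declare those pairs special. Each such rule then has confusion norm at least $\eta/2$.

Every other rule has more than $n/2$ indecisive pairs, so
$$\|\mathcal C(\phi)\|\ge\frac{\mathbf 1^\top\mathcal C(\phi)\mathbf 1}Q\ge\frac{n\eta}{4Q}\ge\frac\eta{12}.$$
The ratio is thus at least $1/(72\eta)$. ∎

## 4 Analysis of Existing Algorithms

### 4.1 Rules That Respect a Majority

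Say that a rule *respects majorities* if it predicts $j$ whenever $f_j>\bar f_j$.

**Proposition 1.** *Every such rule satisfies $\sqrt{Q/2}\le\rho_{\rm op}(\phi)\le3\sqrt Q+2$. The lower bound also holds for every deterministic rule.*

*Proof.* Take one point with masses $\mathbf e_1+\eta\mathbf e_2$, where $\eta<1$. Predicting any single label costs at least $\eta$, while guessing costs at most $\sqrt{2/Q}$. Letting $\eta\to1$ gives the lower bound.

For the upper bound, apply Lemma 3 with $a_j$ the indicator of $f_j>\bar f_j$ and $A=B=1$. By (1), the points with a majority contribute $\|G\|\le(2+\sqrt Q)\|C\|$. The other points contribute a nonnegative matrix with row sums at most $\mathbf d\le\mathbf r+\mathbf c$. Its norm is at most $2\sqrt Q\|C\|$. ∎

### 4.2 The Lee–Lin–Wahba and Weston–Watkins Models

We give the classes equal total weight, as in the objectives analyzed in [1], and decode by the largest score. Both models are known to respect majorities [2,15]. We recall why, at a point where $f_1>\bar f_1$.

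The Lee–Lin–Wahba model minimizes $\sum_j\bar f_j\big(g_j+\frac1{Q-1}\big)_+$ subject to $\sum_jg_j=0$. The coefficient $\bar f_1$ is strictly the smallest, so the objective is at least $\bar f_1Q/(Q-1)$. This value is attained, and it requires $g_j\le-\frac1{Q-1}$ for every $j\ne1$. Hence $g_1$ is the unique largest score.

The Weston–Watkins model minimizes $\sum_if_i\sum_{j\ne i}(1-g_i+g_j)_+$. Suppose that $g_j>g_1-1$ for some $j\ne1$. Raising $g_1$ by a small $\varepsilon$ saves at least $\varepsilon f_1$ and costs at most $\varepsilon\bar f_1$. So at a minimizer, $g_1$ is again the unique largest score.

By Proposition 1, both SVMs have ratio $\Theta(\sqrt Q)$, the square of the optimal order.

### 4.3 A Convex Loss with the Optimal Exponent

Consider the class-balanced one-versus-rest logistic loss
$$\ell(g,y)=\ln(1+e^{-g_y})+z_y\sum_{j\ne y}\ln(1+e^{g_j}).$$
It is convex and Lipschitz, so its kernel-regularized version has the form analyzed in [1]. At its pointwise minimizer, with infinite scores allowed, the sigmoid of $g_j$ equals the probability $a_j$ in (5). Accepting with these probabilities, and guessing otherwise, gives $\phi^z$.

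With $z_y=Q^{1/4}$ for all $y$, Lemma 3 applies with $A=Q^{-1/4}$ and $B=Q^{1/4}$. By (1), the ratio is at most $2Q^{1/4}+3$.

If $z$ is tuned to the problem, the construction in Theorem 3 with $s=Q$ gives ratio at most $8$. Here $z_y$ weights an example only where it serves as a negative for another class. Ordinary class weights multiply its whole loss, and by Theorem 3 they cannot improve the exponent $1/4$.

## 5 Discussion and Conclusion

Stability certifies that an algorithm's confusion matrix is well estimated. The bounds above describe how small a decomposable loss can make that matrix. For the operator norm, the unavoidable factor is $(Q/4)^{1/4}+O(1)$, and reducing it to a constant by selection from a fixed list takes exponentially many losses. For every admissible norm, one confidence threshold is as good, up to an absolute constant, as any pointwise rule.

These results concern population minimizers over unrestricted scores. Lemma 3 compares classifiers point by point, so it does not cover a learner and a competitor that are both confined to a ball of a kernel space. The best ratio in that setting is open. So is the analogue of Theorem 3 for a general admissible norm.
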